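# Critical Ensemble Size for Actor-Critics with Gaussian Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic ensembles are a standard remedy for the instability caused by heavy data reuse, but little is known about how many critics stability requires or how the answer depends on the aggregation rule. We determine both in a high-dimensional model. Each of $N$ critics combines a fixed set of shared features with its own Gaussian random features, whose number is proportional to the buffer size $n$. All critics regress on one i.i.d. buffer toward one bootstrapped target, and the reward is not a function of the shared features.

We show that convergence is decided by a *gain* $\chi$ attached to finite-dimensional mean-field equations. If they have a solution with $\chi\le1$, fitted iteration started there reaches any fixed accuracy after a number of target updates that does not depend on $n$. Otherwise, every method that does not differentiate through the target needs $\Omega(n)$ target updates to reach a bounded approximate stationary point, whatever its optimizer or tuning rule.

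For partition features, a greedy actor, and weights $\nu$ on the sorted critics, the threshold is $\gamma^2\psi\|\nu\|^2=1$, where $\psi$ is an explicit noise amplification factor. It does not depend on the rewards, the transitions, or the number of actions. In this setting averaging has critical size $\gamma^2\psi$, and min-pooling has the same threshold at every ensemble size. The pairwise-disagreement penalty has the least gain for its level of pessimism, up to a factor that tends to $\pi/3$.

## 1 Introduction

Sample-efficient actor-critic methods make many updates per transition, and many of them rely on an ensemble of critics to keep those updates stable (Chen et al., 2021). The ensemble is reduced to one bootstrapping target by a minimum (Fujimoto et al., 2018; Lan et al., 2020), a minimum over a random pair (Chen et al., 2021), or a mean shifted by a measure of disagreement (Tasdighi et al., 2024). Werge et al. (2025) proposed Adaptive Ensemble Aggregation (AEA), which shifts the mean by a learned multiple of the average pairwise difference. They asked whether such an operator can be guaranteed to converge and whether it uses the ensemble optimally.

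Analyses of these rules usually postulate that the critics make independent errors of a given size (Thrun and Schwartz, 1993). On a fixed buffer, however, today's errors enter the target, the critics fit that target, and the fit produces tomorrow's errors. A postulated error model cannot say whether this loop settles. Werge et al. name finite width and the shared buffer as limitations of their own analysis. Three questions follow:

- What errors does a finite-width ensemble generate when all members share a buffer and a target?
- How many critics does convergence take, and can a better optimizer or a learned aggregation parameter make up for having too few?
- Which aggregation rule gets the most stability from each critic?

We answer them for critics with Gaussian random features, an i.i.d. buffer, and an exact actor over finitely many candidate actions, in the limit where width and buffer size grow proportionally.

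The errors are asymptotically Gaussian and independent across critics, with a variance fixed by a self-consistency equation (Theorem 4.1). Convergence is decided by the mean squared *gradient* of the aggregator, and the same criterion governs the whole class of semi-gradient methods with $o(n)$ target updates (Theorem 4.2). For partition features and a greedy actor, it yields an explicit critical ensemble size (Theorem 4.3), for which the AEA penalty is nearly optimal (Theorem 4.4). In that setting the *variance* of the aggregator, which earlier analyses compare, governs the weaker property of boundedness (Theorem 4.5). Finally, with partition features, giving the actor and the target different AEA coefficients puts an ensemble of any fixed size on the wrong side of the threshold at low temperature (Theorem 4.6).

## 2 Control with Finite-Width Critic Ensembles

We consider a Markov decision process with discount factor $\gamma\in(0,1)$ and a buffer of $n$ i.i.d. transitions. Transition $j$ has a state-action input $x_j$, a reward $r_j\in[-1,1]$, and $A$ candidate inputs $x'_{j1},\dots,x'_{jA}$ at the next state. Critic $i\in[N]$ is
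$$Q_i(x)=\phi(x)^\top\theta_i+g_i(x)^\top w_i,\qquad \theta_i\in\mathbb R^d,\quad w_i\in\mathbb R^m .$$
The shared features $\phi$ carry what generalizes between inputs. The private features $g_i$ carry the capacity to fit individual transitions.

We write $D=(\phi,r,\phi'_1,\dots,\phi'_A)$ for the shared features and reward of a generic transition, and $D_j$ for those of transition $j$. The matrices $\Phi\in\mathbb R^{n\times d}$, $G_i\in\mathbb R^{n\times m}$ and $G'_i\in\mathbb R^{nA\times m}$ have rows $\phi(x_j)$, $g_i(x_j)$ and $g_i(x'_{ja})$.

A *backup* $F_\omega:\mathbb R^{A\times N}\to\mathbb R$, with aggregation parameters $\omega$, defines the shared target and the loss of each critic:
$$y_j=r_j+\gamma F_\omega\big((Q_i(x'_{ja}))_{a,i}\big),\qquad L_i=\frac1{2n}\|\Phi\theta_i+G_iw_i-y\|^2+\frac\lambda2\|w_i\|^2 .$$
The following assumption is in force throughout.

**Assumption 2.1.** The numbers $N,A,d$ and the law of $D$ are fixed, while $n\to\infty$ and $m/n\to\varrho\in(0,\infty)$.

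1. The features $\phi$ are bounded, $\Sigma=\mathbb E[\phi\phi^\top]$ is invertible, and $\tau^2=\mathbb E\operatorname{Var}(r\mid\phi,\phi'_1,\dots,\phi'_A)>0$.
2. The entries of $G'_i$ are $\mathcal N(0,1)$ and those of $G_i$ are $\mathcal N(0,\varsigma^{-2})$, for some $\varsigma>0$. They are independent of each other and of the $D_j$.
3. Either $\lambda>0$, or $\lambda=0$ and $\varrho<1$.
4. The parameter $\omega$ ranges over a compact set $\Omega$. The backup is jointly continuous in $(\omega,X)$, and $|F_\omega(X)|\le C(1+\|X\|)$. Each $F_\omega$ is locally Lipschitz with a polynomially bounded gradient.

Item 1 allows deterministic rewards, provided the shared features do not determine them. Item 2 is the Gaussian surrogate commonly used for the nonlinear part of a random layer (Mei and Montanari, 2022; Hu and Lu, 2023). It describes continuous domains, where no input occurs twice. The factor $\varsigma$ lets candidate actions excite the private features more strongly than recorded actions do. We speak of *partition features* when $\phi(x)$ is the one-hot vector of the cell containing $x$ in a finite partition of the inputs.

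A *rank rule* is a function $f_\nu(z)=\sum_{k=1}^N\nu_kz_{(k)}$ of the sorted values $z_{(1)}\le\dots\le z_{(N)}$, with $\sum_k\nu_k=1$. Its *greedy backup* is $F_\nu(X)=\max_af_\nu(X_a)$, where $X_a$ is row $a$.

The AEA rule is the mean plus $\kappa\,\delta(z)$, where $\delta(z)=\binom N2^{-1}\sum_{i>k}|z_i-z_k|$. It is the rank rule with
$$\nu_k(\kappa)=\frac1N+\kappa\,\frac{2(2k-N-1)}{N(N-1)} .$$
The minimum over a random pair, averaged over the pair, is the case $\kappa=-1/2$. With a Gibbs actor $\pi_a\propto\exp(f_{\nu(\kappa)}(X_a)/\alpha)$ and a separate target coefficient $\overline\kappa$, we obtain the *decoupled backup*
$$F(X)=\sum_a\pi_a\big[f_{\nu(\overline\kappa)}(X_a)-\alpha\log\pi_a\big].\tag{1}$$

## 3 Semi-Gradient Training and Its Gain

**Semi-gradient methods.** Temporal-difference methods differentiate $L_i$ with $y$ held constant. They therefore meet the next-state features only through forward passes, and we take this as the definition.

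A *semi-gradient method* knows all $D_j$ and $G_i$ and may randomize. In each *round* it picks parameters for all critics and observes every value $Q_i(x'_{ja})$. It has no other access to the matrices $G'_i$. At the end it outputs $\omega$ and $(\theta_i,w_i)_{i\le N}$.

Computation between rounds is unrestricted. The class thus contains arbitrary optimizers, update-to-data ratios, target averaging schemes, resets, and rules for learning $\omega$, including the sign update of AEA.

We measure an output by
$$\Delta=\max_i\|\nabla_{(\theta_i,w_i)}L_i\|,$$
where $y$ is computed from the output and then held constant. Training is at rest exactly when $\Delta=0$. We call the output *$(B,\varepsilon)$-stationary* if $\Delta\le\varepsilon$ and $\|\theta_i\|,\|w_i\|\le B$ for all $i$.

**Fitted iteration.** The simplest such method fixes $\omega$, computes the target $y^t$, and lets $(\theta_i^{t+1},w_i^{t+1})$ minimize $L_i$. It is the limit of many gradient steps per target update. We say it *starts at* $(\theta_0,\sigma_0)$ if every $\theta_i^0$ equals $\theta_0$ and every $w_i^0$ equals $\sigma_0$ times a fixed unit vector.

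**Noise amplification.** Fitting a generic residual of unit variance creates errors of variance $\psi$ at the candidate inputs, where
$$\psi=\varsigma^2\varrho\int\frac{z}{(z+\lambda\varsigma^2)^2}\,d\mathrm{MP}_\varrho(z)$$
and $\mathrm{MP}_\varrho$ is the Marchenko–Pastur law. For $\lambda=0$ this is $\varsigma^2\varrho/(1-\varrho)$. For $\varrho>1$ it tends to $\varsigma^2/(\varrho-1)$ as $\lambda\to0$.

**Mean-field equations.** Let $Z$ be a standard Gaussian $A\times N$ array independent of $D$. For $\theta\in\mathbb R^d$ and $\sigma\ge0$, put
$$X(\theta,\sigma)_{ai}=\phi_a'^\top\theta+\sigma Z_{ai},\qquad Y(\theta,\sigma)=r+\gamma F_\omega(X(\theta,\sigma)),\qquad e=Y(\theta,\sigma)-\phi^\top\theta .$$
A *solution* is a triple $(\omega,\theta,\sigma)$ satisfying
$$\mathbb E[\phi\,e]=0,\qquad\sigma^2=\psi\,\mathbb E[e^2].\tag{2}$$
Every solution has $\sigma^2\ge\psi\tau^2>0$. Its *gain* is
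$$\chi=\gamma^2\psi\;\mathbb E\|\nabla F_\omega(X(\theta,\sigma))\|^2 .\tag{3}$$

**The error spectrum.** At a solution, expand $e$ in Hermite polynomials of $Z$, conditionally on $D$. Let $p_k$ be the share of $\mathbb E[e^2]$ carried by degree $k$, and let $P(z)=\sum_kp_kz^k$. Then $p_0>0$ because $\tau>0$, and $\sum_kkp_k=\chi$ by (2) and Theorem A.3.

Let $q$ be the least root of $P(z)=z$ in $[0,1]$. It is the extinction probability of a branching process with mean offspring $\chi$, so $q=1$ exactly when $\chi\le1$.

## 4 Theoretical Analysis

We first describe fitted iteration. Limits in $n$ are in probability and are taken before limits in $t$.

**Theorem 4.1.** Start fitted iteration at $(\theta_0,\sigma_0)$ and define
$$\theta_{t+1}=\Sigma^{-1}\mathbb E[\phi\,Y(\theta_t,\sigma_t)],\qquad\sigma_{t+1}^2=\psi\,\mathbb E\big[(Y(\theta_t,\sigma_t)-\phi^\top\theta_{t+1})^2\big].\tag{4}$$

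- **(a)** For every $t$ and $i$, $\theta_i^t\to\theta_t$ and $\|w_i^t\|\to\sigma_t$. The empirical law over $j$ of the arrays $(Q_i^t(x'_{ja}))_{a,i}$ converges weakly to the law of $X(\theta_t,\sigma_t)$.
- **(b)** If $(\theta_t,\sigma_t)\to(\theta,\sigma)$, then the limit is a solution and
$$\lim_{t\to\infty}\lim_{n\to\infty}\|w_i^{t+1}-w_i^t\|^2=2\sigma^2(1-q).$$

Part (a) derives the usual independent-error model, even though the critics share all their data and targets. Part (b) shows what that model misses. When $\chi>1$, the distribution of the values can converge while the critics keep moving. A greedy actor with $A\ge2$ then changes its action on a positive fraction of the buffer in every late round.

One might expect a slower target network or a better optimizer to remove this motion. Our main result shows that no semi-gradient method can do so in $o(n)$ rounds.

**Theorem 4.2.**

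- **(a)** Suppose some solution has $\chi\le1$. Then there is $B$ such that, for every $\varepsilon>0$, fitted iteration started at this solution is $(B,\varepsilon)$-stationary after $T_\varepsilon$ rounds, with probability tending to one. The number $T_\varepsilon$ does not depend on $n$, and it is $O(\log(1/\varepsilon))$ if $\chi<1$.
- **(b)** Suppose no solution has $\chi\le1$. Then for every $B$ there are $c,\varepsilon>0$ such that any semi-gradient method with at most $cn$ rounds outputs a $(B,\varepsilon)$-stationary point with probability tending to zero.

The idea behind (b) is as follows. Write the final weights in the order in which their directions were first evaluated. Directions evaluated after round $k$ add a component to the target that could not be predicted at round $k$. Fitting that component requires weight on directions evaluated after round $k+1$. When $\chi>1$, a small amount of late weight thus forces a larger amount of still later weight, and no round can be the last.

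For greedy rank rules the gain is the same at every solution, which makes the threshold explicit.

**Theorem 4.3.** Assume partition features and greedy backups $F_\nu$.

- **(a)** If $\gamma^2\psi\|\nu\|^2<1$, then (2) has a solution. Start fitted iteration at a solution of (2) computed under the empirical law of the $D_j$. It reaches $\Delta\le\varepsilon$ in $O(\log(1/\varepsilon))$ rounds, with probability tending to one.
- **(b)** If $\gamma^2\psi\|\nu\|^2>1$ for every $\nu$ in a compact set $\Omega$, then there are $c,\varepsilon>0$ with the following property. Any semi-gradient method that uses at most $cn$ rounds and chooses $\nu\in\Omega$ has $\Delta>\varepsilon$ with probability tending to one, whatever the norm of its output.

| Rank rule | $\lVert\nu\rVert^2$ | Convergent side |
|---|---|---|
| Mean | $1/N$ | $N>\gamma^2\psi$ |
| Mean of the $k$ lowest critics | $1/k$ | $k>\gamma^2\psi$ |
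| AEA | $\frac1N+\frac{4\kappa^2(N+1)}{3N(N-1)}$ | $N>N_c$, with $N_c\sim\gamma^2\psi(1+\frac43\kappa^2)$ as $\psi\to\infty$ |
| Minimum | $1$ | $\gamma^2\psi<1$, for every $N$ |

Since $\|\nu\|^2\ge1/N$, no tuning of the weights helps when $N<\gamma^2\psi$. The obstacle can be purely algorithmic. For the mean rule with $A=1$, an exact stationary point exists with probability tending to one, and $m=O(n)$ rounds suffice to find it (Remark B.5).

The table also shows that pessimism increases the gain. The next result says that AEA pays nearly the least possible price.

**Theorem 4.4.** Let $N\ge2$. Define the pessimism of a rank rule as $b=-\mathbb Ef_\nu(z)$, with $z$ standard Gaussian. Every rank rule satisfies
$$\|\nu\|^2\ge\frac1N+\frac{b^2}{N-1}.$$
The AEA rule with the same pessimism has $\|\nu\|^2$ at most $\frac\pi3(1+\frac1N)$ times this bound.

Earlier work compares aggregators by their variance. In our model the variance governs a separate transition.

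**Theorem 4.5.** Assume partition features, a greedy backup $F_\nu$, and $\|\theta_0\|_\infty\le1/(1-\gamma)$. Let $v=\gamma^2\psi\operatorname{Var}F_\nu(Z)$, so that $v\le\chi=\gamma^2\psi\|\nu\|^2$.

- **(a)** If $v<1$, the recursion (4) is bounded. If $v>1$ and $\sigma_0$ is large enough, $\sigma_t$ grows geometrically.
- **(b)** If the candidates of each transition all lie in one cell, (4) converges exactly when $v<1$.
- **(c)** There is a universal $c_0>0$ such that (4) converges and $\chi<1$ whenever $\psi\|\nu\|^2\log(2A)\le c_0(1-\gamma)^2$.

Case (b) is the classical setting of tied actions, and there fitted iteration has three phases:

- it converges when $\chi<1$;
- it stays bounded without settling when $v<1<\chi$;
- it blows up when $v>1$.

For min-pooling, $v\to0$ as $N\to\infty$, because the variance of a Gaussian minimum vanishes, whereas $\chi=\gamma^2\psi$ throughout. If $\gamma^2\psi>1$, adding critics stops the blow-up but never produces convergence.

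Our last result concerns the separate actor and target coefficients used by AEA.

**Theorem 4.6.** For the backup (1), put $d_a=\frac{\kappa-\overline\kappa}{\alpha}\big(\delta(X_a)-\sum_{a'}\pi_{a'}\delta(X_{a'})\big)$. The gain of a solution is
$$\chi=\gamma^2\psi\;\mathbb E\sum_a\pi_a^2\,\|\nu(\overline\kappa)-d_a\,\nu(\kappa)\|^2 .$$
Assume partition features, and fix $N\ge2$, $A\ge2$ and $\kappa\ne\overline\kappa$. Then for all sufficiently small $\alpha>0$, no solution has $\chi\le1$, so Theorem 4.2(b) applies.

When $\kappa=\overline\kappa$, the formula reduces to the greedy gain times $\mathbb E\sum_a\pi_a^2$. Policy entropy then acts like a larger ensemble.

**Scope of the model.** The private features are independent across inputs and are not learned. The buffer and the candidate actions are fixed, and the actor responds exactly to the critics. We adopt the Gaussian surrogate as a model and do not prove that it describes any particular neural network.

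## 5 Related Work

**Ensemble aggregation.** Thrun and Schwartz (1993), Lan et al. (2020) and Chen et al. (2021) compute bias or variance under postulated errors. Werge et al. (2025) do so as well, and they study convergence at infinite width. Ghasemipour et al. (2022) compare shared and independent targets for infinitely wide ensembles. Shihab et al. (2026) study the correlation that Markov-dependent data induce between members. Our focus is the feedback of finite-width errors through a nonlinear aggregator.

**Stability of bootstrapping.** Baird (1995) and, recently, Mehta and Meyn (2026) give examples on which particular update rules fail. Perdomo et al. (2023) characterize linear fitted evaluation by a spectral condition. The closest high-dimensional results we know are those of Brellmann et al. (2024) on least-squares temporal differences with random features, and of Bordelon et al. (2023) on temporal-difference learning curves. Both concern one linear critic and a fixed policy. The factor $\psi$ is the familiar variance term of ridge regression (Hastie et al., 2022), and its reduction by averaging is known in supervised learning (d'Ascoli et al., 2020).

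**Random dynamics and query lower bounds.** A mean squared derivative marks the onset of chaos in random networks (Sompolinsky et al., 1988; Poole et al., 2016), and Theorem 4.1 is a counterpart of that transition. Liang and Tran-Bach (2022) relate iterated correlation maps to branching processes. The gap between $v$ and $\chi$ is superconcentration in the sense of Chatterjee (2014).

Our proofs use Gaussian conditioning (Bolthausen, 2014) and a uniform law for low-dimensional projections in the spirit of Bickel et al. (2018). Conditioning arguments also underlie lower bounds for matrix-vector and first-order methods in estimation (Simchowitz et al., 2018; Celentano et al., 2020). The main new step here is Proposition B.4. It shows that the chaos threshold of one iteration is also the threshold for every method with forward access to the target, up to a linear number of rounds.

## 6 Impact and Limitations

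Within this model, the gain $\gamma^2\psi\|\nu\|^2$ puts several design choices on one scale. Weight decay lowers $\psi$, operating near the interpolation point $m=n$ raises it, and spreading weight over more critics lowers $\|\nu\|^2$. The analysis supports aggregation rules that use the whole ensemble, and it identifies a cost of decoupling the actor from the target. The bounded but unsettled phase resembles the policy churn observed by Schaul et al. (2022), although we have not tested that connection.

Several restrictions remain:

- The results are asymptotic, and the lower-bound constants $c$ and $\varepsilon$ are not explicit. Runs with more than $cn$ target evaluations are not covered.
- Achieving the sharp threshold in a general decision process uses a warm start. Theorem 4.5(b, c) gives cases where none is needed.
- We study whether training comes to rest, which is different from the quality of the resulting policy. In particular, errors have equal variance at all candidates, so the model omits the benefit of penalizing poorly covered actions.

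# Appendix

## A Prior Results

**Theorem A.1** (Marchenko and Pastur, 1967; Vershynin, 2018). Let $W$ be an $n\times m$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, its largest singular value is at most $\sqrt n+\sqrt m+t$ and, if $m\le n$, its smallest is at least $\sqrt n-\sqrt m-t$. If $m/n\to\varrho$, the empirical spectral law of $W^\top W/n$ converges weakly in probability to $\mathrm{MP}_\varrho$.

**Theorem A.2** (Vershynin, 2018). There is a universal $c>0$ such that the following hold.

- If $\zeta_j$ are independent, centered and bounded by $M$, then $\mathbb P(|\sum_jv_j\zeta_j|>t)\le2e^{-ct^2/(M^2\|v\|^2)}$ for every fixed $v$.
- An $L$-Lipschitz function of a uniform unit vector in $\mathbb R^n$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/L^2}$. For a standard Gaussian vector the bound is $2e^{-ct^2/L^2}$.
- A ball of radius $B$ in $\mathbb R^T$ has a $t$-net of size at most $(1+2B/t)^T$.

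**Theorem A.3** (see Chatterjee, 2014). Let $f=\sum_kf_k$ be the decomposition by Hermite degree of a square-integrable function of a standard Gaussian vector $Z$. If $Z'=\rho Z+\sqrt{1-\rho^2}Z''$, with $Z''$ an independent copy, then
$$\mathbb E[f(Z)f(Z')]=\sum_k\rho^k\,\mathbb Ef_k^2 .$$
If $f$ is locally Lipschitz with a polynomially bounded gradient, then $\mathbb E\|\nabla f\|^2=\sum_kk\,\mathbb Ef_k^2\ge\operatorname{Var}f$.

**Theorem A.4** (Athreya and Ney, 1972). Let $P$ be a probability generating function with $P(0)>0$, mean $\chi$, and least fixed point $q$ in $[0,1]$. Then $q=1$ exactly when $\chi\le1$. The iterates $P^{\circ k}$ converge to $q$ uniformly on compact subsets of $(-1,1)$, and uniformly on $[-1,1]$ if $q=1$. Also, $1-P^{\circ k}(0)\le\chi^k$.

## B New Results

### B.1 Uniform laws for semi-gradient methods

Define
$$S_i=G_i^\top G_i/n+\lambda I,\qquad R_i=S_i^{-1}G_i^\top/n,\qquad H_i=G_iR_i .$$
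Then $0\preceq H_i\preceq I$. By Theorem A.1 and Assumption 2.1(3), there is a constant $K$ such that, with probability tending to one,
$$\|G_i\|\le K\sqrt n,\qquad\|S_i^{-1}\|\le K,\qquad\|R_i\|\le K/\sqrt n.\tag{5}$$
Moreover, $\operatorname{tr}(R_i^\top R_i)\to\psi$ and $\operatorname{tr}(H_i)/n\to\eta$ for some $\eta<1$. With $\mathbf e_i=y-\Phi\theta_i$,
$$\nabla_{w_i}L_i=S_i(w_i-R_i\mathbf e_i),\qquad\nabla_{\theta_i}L_i=-\Phi^\top(\mathbf e_i-G_iw_i)/n.\tag{6}$$

Given a method, add a last round that evaluates its output, and let $T\le m$ be the total number of rounds. Apply Gram–Schmidt to the successive weight vectors of critic $i$. Whenever a vector lies in the previous span, choose a new orthogonal unit vector by a fixed rule. This gives orthonormal vectors $u_{i1},\dots,u_{iT}$.

Let $\Pi_{ik}$ project onto the first $k$ of them, and put $\xi_{ik}=G'_iu_{ik}$. Let $\mathcal F_k$ be generated by all $D_j$ and $G_i$, the method's randomness, and all $\xi_{il}$ with $l\le k$. The observations of the first $k$ rounds are $\mathcal F_k$-measurable, and hence so is $u_{i,k+1}$.

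**Lemma B.1.** Given $\mathcal F_k$, the vectors $\xi_{il}$ with $l>k$ are independent standard Gaussian vectors.

*Proof.* We show by induction that, given $\mathcal F_k$, the matrices $G'_i(I-\Pi_{ik})$ are distributed as $W_i(I-\Pi_{ik})$, with $W_i$ independent standard Gaussian matrices. This holds for $k=0$.

If it holds for $k$, then $u_{i,k+1}$ is conditionally a fixed unit vector in the range of $I-\Pi_{ik}$. So $G'_iu_{i,k+1}$ is standard Gaussian and independent of $G'_i(I-\Pi_{i,k+1})$, independently over $i$. This gives the induction step, and the lemma follows by successive conditioning. ∎

For $\beta=(\beta_1,\dots,\beta_N)$ with $\beta_i\in\mathbb R^T$, define arrays
$$Z_j(\beta)_{ai}=\sum_l\beta_{il}\,\xi_{il}(j,a).$$
If $w_i=\sum_l\beta_{il}u_{il}$, these are the private parts of the values $Q_i(x'_{ja})$. We split $\beta=\beta^{\le k}+\beta^{>k}$ according to the index $l$.

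For a function $h(D,z,z')$, let $h[\beta,\beta']\in\mathbb R^n$ have entries $h(D_j,Z_j(\beta),Z_j(\beta'))$. Given $\beta$ and $k$, put
$$h^\circ(D,z,z')=h(D,z,z')-\mathbb E\,h(D,z,\widetilde Z),$$
where the expectation is over independent entries $\widetilde Z_{ai}\sim\mathcal N(0,\|\beta_i^{>k}\|^2)$.

**Lemma B.2.** Let $h$ be bounded and Lipschitz, and let $B,\epsilon>0$. There is $c>0$ such that, for any method with $T\le cn$, the following event has probability tending to one. The bounds (5) hold, and for all $a$, all $i$, and all $\beta,\beta'$ whose blocks have norm at most $B$, with $\mathbf v=h[\beta,\beta']$:

- **(a)** $\big|\frac1n\sum_jZ_j(\beta)_{ai}^2-\|\beta_i\|^2\big|\le\epsilon$.
- **(b)** $\frac1n\sum_j\mathbf v_j$ is within $\epsilon$ of the expectation it has for deterministic $\beta,\beta'$.
- **(c)** $\big|\|R_i\mathbf v\|^2-\psi\|\mathbf v\|^2/n\big|\le\epsilon$ and $\big|\mathbf v^\top H_i\mathbf v-\eta\|\mathbf v\|^2\big|\le\epsilon n$.
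- **(d)** $\big\|\Pi_{i,k+1}R_i\,h^\circ[\beta^{\le k},\beta^{>k}]\big\|\le\epsilon$ for all $0\le k<T$.

*Proof.* By Lemma B.1, the $n\times T$ matrices $(\xi_{il}(j,a))_{j,l}$ are standard Gaussian and independent of $\mathcal F_0$. For small $c$, Theorem A.1 puts their singular values arbitrarily close to $\sqrt n$ in ratio, which proves (a).

On this event, $h[\beta,\beta']/\sqrt n$ and $h^\circ[\beta^{\le k},\beta^{>k}]/\sqrt n$ are bounded and Lipschitz in the coefficients, with constants independent of $n$ and $T$. So is the expectation in (b). By (5), it suffices to prove (b)–(d), with $\epsilon/2$, on a deterministic net of size $e^{CT}$. Fix a point of that net.

For (b), the entries of $\mathbf v$ are bounded and i.i.d., so the failure probability is at most $2e^{-c'n}$.

For (c), note that $\mathbf v$ depends only on the $D_j$ and the $\xi_{il}$, so it is independent of $G_i$. The law of $G_i$ is invariant under left rotations. Conditionally on its singular values and on $\|\mathbf v\|$, we may therefore treat the direction of $\mathbf v$ as uniform. The quadratic forms $\|R_i\mathbf v\|^2$ and $\mathbf v^\top H_i\mathbf v/n$ then have means $\operatorname{tr}(R_i^\top R_i)\|\mathbf v\|^2/n$ and $\operatorname{tr}(H_i)\|\mathbf v\|^2/n^2$. Under (5), they are $O(1)$-Lipschitz in the direction. Once the traces are close to their limits, the failure probability is at most $4e^{-c'n}$.

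For (d), condition on $\mathcal F_k$. The entries of $\boldsymbol\zeta=h^\circ[\beta^{\le k},\beta^{>k}]$ are then independent, centered and bounded, while $R_i$ and $\Pi_{i,k+1}$ are fixed. For a unit vector $u$ in the range of $\Pi_{i,k+1}$ we have $\|R_i^\top u\|^2\le K^2/n$. Hence $|u^\top R_i\boldsymbol\zeta|>\epsilon/4$ has probability at most $2e^{-c'n}$. A $\frac12$-net of such vectors $u$ has at most $5^T$ points and determines the norm up to a factor of two.

A union bound over the nets and over $k$ and $i$ gives a failure probability of at most $e^{C'T-c'n}+o(1)$. This tends to zero when $c$ is small. ∎

Fix a countable family $h_1,h_2,\dots$ of compactly supported Lipschitz functions that is uniformly dense among the compactly supported continuous functions. Let $\mathcal E_\ell$ be the event of Lemma B.2 for $h_1,\dots,h_\ell$, with $B=\ell$ and $\epsilon=1/\ell$. Let $c_\ell$ be a constant valid for all of them.

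A *good sequence* is a sequence of realized runs whose $\ell$-th member has $n\ge\ell$ and $T\le c_\ell n$ and lies in $\mathcal E_\ell$. For a method with a fixed number of rounds, a limit that holds along every good sequence holds in probability. Indeed, a deviation event whose probability does not tend to zero meets every $\mathcal E_\ell$ for infinitely many $n$, and so contains a good sequence.

**Lemma B.3.** Along a good sequence, suppose that the Gram matrix of $(\beta_i,\beta'_i)$ converges for each $i$. Let $(U,U')$ be centered Gaussian arrays, independent of $D$, whose pairs $(U_{ai},U'_{ai})$ are independent and have these limiting covariances. Then the empirical law of $(D_j,Z_j(\beta),Z_j(\beta'))$ converges weakly to that of $(D,U,U')$.

Further, let continuous functions $f_\ell\to f$ and $\tilde f_\ell\to\tilde f$ converge locally uniformly, under a common linear growth bound. Write $\mathbf f=f_\ell[\beta,\beta']$ and $\tilde{\mathbf f}=\tilde f_\ell[\beta,\beta']$. Then
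$$\tfrac1n\langle\mathbf f,\tilde{\mathbf f}\rangle\to\mathbb E[f\tilde f],\qquad\langle R_i\mathbf f,R_i\tilde{\mathbf f}\rangle\to\psi\,\mathbb E[f\tilde f],\qquad\tfrac1n\langle\mathbf f,H_i\tilde{\mathbf f}\rangle\to\eta\,\mathbb E[f\tilde f].$$

*Proof.* Lemma B.2(b) gives weak convergence. Part (a) and the boundedness of $D$ give convergence of second moments, so squares are uniformly integrable. This proves the first limit.

In particular, $\frac1n\|\mathbf f-h_k[\beta,\beta']\|^2\to\mathbb E(f-h_k)^2$, which can be made arbitrarily small by the choice of $k$. The seminorms $\|R_i\mathbf v\|$ and $(\mathbf v^\top H_i\mathbf v/n)^{1/2}$ are at most a constant times $\|\mathbf v\|/\sqrt n$. Lemma B.2(c) therefore extends from the $h_k$ to $f$, which gives the other two limits when $f=\tilde f$. Polarization completes the proof. ∎

### B.2 Reachable stationary points have gain at most one

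For later use, we allow the rewards to be rescaled.

**Proposition B.4.** Along a good sequence, take $\omega\in\Omega$ and bounded parameters $(\theta_i,w_i)$, with $w_i$ in the span of $u_{i1},\dots,u_{iT}$. Suppose that $\Delta\to0$ when the rewards are multiplied by numbers $s_\ell\to s\in[0,1]$. Then, along a subsequence, $\omega$ converges, all $\theta_i$ tend to one vector $\theta$, and all $\|w_i\|$ tend to one number $\sigma$. The limit solves (2) with reward $sr$. If $\sigma>0$, its gain satisfies $\chi\le1$.

*Proof.*

**The limit is a solution.** Pass to a subsequence along which $\omega$ converges, $\theta_i\to\theta_i^*$ and $\|w_i\|\to\sigma_i$. Let $\beta_i$ be the coordinates of $w_i$, and put
$$Y=sr+\gamma F_\omega\big((\phi_a'^\top\theta_i^*+\sigma_iZ_{ai})_{a,i}\big),\qquad e_i=Y-\phi^\top\theta_i^* .$$
By (5) and (6),
$$\|w_i-R_i\mathbf e_i\|\to0,\qquad\Phi^\top(I-H_i)\mathbf e_i/n\to0.\tag{7}$$
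Lemma B.3 turns these limits into $\sigma_i^2=\psi\,\mathbb Ee_i^2$ and $(1-\eta)\mathbb E[\phi e_i]=0$. The second identity gives $\theta_i^*=\Sigma^{-1}\mathbb E[\phi Y]$ for every $i$. Hence the $e_i$ equal one variable $e$, the $\sigma_i$ equal one number $\sigma$, and (2) holds.

**Choice of a round.** Suppose that $\sigma>0$ and $\chi>1$. Since $(1-P(1-t))/t\to\chi$ as $t\downarrow0$, we can fix $t\in(0,1)$ with
$$1-P(1-t)>t.\tag{8}$$
In each run, let $k$ be the largest index such that $\|\beta_{i'}^{>k}\|^2\ge t\sigma^2$ for every critic $i'$. Eventually the index $0$ qualifies, and the index $T$ never does. By maximality, some critic $i$ has
$$\|\beta_i^{>k+1}\|^2<t\sigma^2.\tag{9}$$
Pass to a subsequence along which $i$ is constant and all the norms $\|\beta_{i'}^{>k}\|$ converge.

Apply Lemma B.3 to the orthogonal pair $(\beta^{\le k},\beta^{>k})$. In the limit, $\sigma Z=U+U'$, where $U$ and $U'$ are independent and every entry of $U'$ has variance at least $t\sigma^2$.

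**Testing stationarity against the new noise.** Take $h$ from the countable family, and put
$$\boldsymbol\zeta=h^\circ[\beta^{\le k},\beta^{>k}],\qquad\zeta=h(D,U,U')-\mathbb E[h\mid D,U].$$
The functions $h^\circ$ converge uniformly because $h$ is Lipschitz. By (7) and Lemma B.3,
$$\langle w_i,R_i\boldsymbol\zeta\rangle\to\psi\,\mathbb E[e\zeta],\qquad\|R_i\boldsymbol\zeta\|^2\to\psi\,\mathbb E\zeta^2 .$$
On the other hand, splitting $w_i$ along $\Pi_{i,k+1}$ gives
$$\langle w_i,R_i\boldsymbol\zeta\rangle\le\|w_i\|\,\|\Pi_{i,k+1}R_i\boldsymbol\zeta\|+\|\beta_i^{>k+1}\|\,\|R_i\boldsymbol\zeta\| .$$
The first term vanishes by Lemma B.2(d), and (9) bounds the second. Thus
$$\psi\,\mathbb E[e\zeta]\le\big(t\sigma^2\,\psi\,\mathbb E\zeta^2\big)^{1/2}.$$
Now let $h\to e$ in $L^2$. Then $\zeta\to e-\mathbb E[e\mid D,U]$ in $L^2$, and we obtain
$$\psi\,\mathbb E\operatorname{Var}(e\mid D,U)\le t\sigma^2.\tag{10}$$

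**Contradiction.** Write $U'$ as a sum of two independent Gaussian arrays, the second of which has entries of variance exactly $t\sigma^2$. Conditioning also on the first can only decrease the expected conditional variance. Two conditionally independent copies of $Z$ then have correlation $1-t$. By Theorem A.3 and (2),
$$\psi\,\mathbb E\operatorname{Var}(e\mid D,U)\ge\psi\,\mathbb E[e^2]\,\big(1-P(1-t)\big)=\sigma^2\big(1-P(1-t)\big).$$
Together with (8), this contradicts (10). ∎

### B.3 Proof of Theorem 4.1

Minimizing $L_i$ first over $w_i$ and then over $\theta_i$ gives
$$\theta_i^{t+1}=\big(\Phi^\top(I-H_i)\Phi\big)^{-1}\Phi^\top(I-H_i)y^t,\qquad w_i^{t+1}=R_i\big(y^t-\Phi\theta_i^{t+1}\big).$$

**(a)** We argue by induction along a good sequence. If the parameter limits hold at time $t$, Lemma B.3 gives the limit of the empirical law at time $t$. It also gives
$$\Phi^\top(I-H_i)\Phi/n\to(1-\eta)\Sigma,\qquad\Phi^\top(I-H_i)y^t/n\to(1-\eta)\mathbb E[\phi\,Y(\theta_t,\sigma_t)].$$
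Hence $\theta_i^{t+1}\to\theta_{t+1}$, and a further application gives $\|w_i^{t+1}\|\to\sigma_{t+1}$.

**(b)** The vectors $y^0$ and $w_i^0$ are independent of $G_i$. Replacing $G_i$ by $G_iO$, with $O$ orthogonal, replaces $w_i^1$ by $O^\top w_i^1$. So the direction of $w_i^1$ is uniform, and we may add the condition $|\langle w_i^0,w_i^1\rangle|\le\|w_i^0\|\|w_i^1\|/\ell$ to $\mathcal E_\ell$.

Put $e_t=Y(\theta_t,\sigma_t)-\phi^\top\theta_{t+1}$, and note that $\sigma_t>0$ for $t\ge1$. Induction with Lemma B.3 gives $\langle w_i^t,w_i^{t+1}\rangle\to\rho_t\sigma_t\sigma_{t+1}$, where $\rho_0=0$ and
$$\rho_{t+1}\sigma_{t+1}\sigma_{t+2}=\psi\,\mathbb E\big[e_t(D,Z)\,e_{t+1}(D,Z')\big].\tag{11}$$
Here $Z$ and $Z'$ have correlation $\rho_t$.

The Hessian of $L_i$ is bounded under (5), and iterate $t+1$ minimizes $L_i$ for the target $y^t$. The value $\Delta_t$ at iterate $t$ therefore satisfies, along good sequences,
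$$\limsup_{n}\Delta_t^2\le C\big(\|\theta_{t+1}-\theta_t\|^2+\sigma_t^2+\sigma_{t+1}^2-2\rho_t\sigma_t\sigma_{t+1}\big).\tag{12}$$

Suppose that $(\theta_t,\sigma_t)\to(\theta,\sigma)$. By dominated convergence, $e_t\to e$ in $L^2$ and the limit solves (2). Then (11) and Theorem A.3 give $\rho_{t+1}=P(\rho_t)+o(1)$. Since $P$ is uniformly continuous on $[-1,1]$, we have $\rho_{t+k}=P^{\circ k}(\rho_t)+o(1)$ for each fixed $k$.

If $\chi\le1$, Theorem A.4 gives $\rho_t\to1=q$.

If $\chi>1$, we first show that $\limsup_t\rho_t<1$. Otherwise, take $t_\ell\to\infty$ with $\rho_{t_\ell}\to1$. By (a) and (12), choosing $n$ large enough for each $\ell$ gives a good sequence whose outputs, the iterates $t_\ell$, have $\Delta\to0$, $\theta_i\to\theta$ and $\|w_i\|\to\sigma$. This contradicts Proposition B.4. Also, $\liminf_t\rho_t\ge2p_0-1>-1$. Theorem A.4 now gives $\rho_t\to q$.

In both cases, $\sigma_t^2+\sigma_{t+1}^2-2\rho_t\sigma_t\sigma_{t+1}\to2\sigma^2(1-q)$. ∎

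When $q<1$, the limiting joint law of two successive value arrays has full support. For $A\ge2$ it gives positive mass to the open set on which their greedy actions are unique and different. This justifies the remark after the theorem.

### B.4 Proof of Theorem 4.2

**(a)** Started at a solution, the recursion (4) is constant, and (11) gives $\rho_t=P^{\circ t}(0)$. By (12),
$$\limsup_n\Delta_t^2\le2C\sigma^2\big(1-P^{\circ t}(0)\big).\tag{13}$$
By Theorem A.4, the right side tends to zero if $\chi\le1$ and is at most $2C\sigma^2\chi^t$. We can take $B=1+\|\theta\|+\sigma$.

**(b)** Suppose the claim fails for some $B$. Then for every $\ell$, some method with at most $c_\ell n/2$ rounds outputs a $(B,1/\ell)$-stationary point with a probability that does not tend to zero. Since $\mathbb P(\mathcal E_\ell)\to1$, we can select a good sequence of successful runs. Proposition B.4, with $s_\ell=1$, produces a solution. It has $\sigma>0$, and hence $\chi\le1$, contrary to the hypothesis. ∎

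### B.5 Proof of Theorem 4.3

Write $F=F_\nu$. Outside a null set, the entries of each row of $X$ are distinct. The maximizing row is also unique, because adding a constant to a row adds that constant to its aggregate. At such points $F$ is locally linear, with a permutation of $\nu$ as its coefficients in one row and zeros elsewhere. So $\chi=\gamma^2\psi\|\nu\|^2$ whenever $\sigma>0$. By Theorem A.3, $v=\gamma^2\psi\operatorname{Var}F(Z)\le\chi$.

**A centered recursion.** Put $\bar F=\mathbb EF(Z)$ and $\overline Y(\vartheta,\sigma)=Y(\vartheta,\sigma)-\gamma\sigma\bar F$. Define a map $(\vartheta,\sigma)\mapsto(\vartheta^+,\sigma^+)$, where $\vartheta^+$ is the vector of conditional means of $\overline Y$ given the cell of $x$, and
$$\sigma^+=\sqrt\psi\,\|\overline Y-\phi^\top\vartheta^+\|_{L^2}.$$
We have $F(X(\vartheta,\sigma))=\max_a\big(\phi_a'^\top\vartheta+\sigma f_\nu(Z_a)\big)$. This expression is $1$-Lipschitz in $\vartheta$ for the supremum norm, and it equals $\sigma F(Z)$ at $\vartheta=0$. Hence $\vartheta\mapsto\vartheta^+$ is a $\gamma$-contraction that preserves the ball $\|\vartheta\|_\infty\le1/(1-\gamma)$.

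On this ball, $\overline Y-\phi^\top\vartheta^+$ differs from $\gamma\sigma(F(Z)-\bar F)$ by at most $2/(1-\gamma)$. Therefore
$$|\sigma^+-\sqrt v\,\sigma|\le C_1:=\frac{2\sqrt\psi}{1-\gamma}.\tag{14}$$

**(a)** Let $\vartheta(\sigma)$ be the fixed point of the contraction. It is continuous in $\sigma$. The first equation in (2) holds exactly when
$$\theta=\vartheta(\sigma)+\frac{\gamma\sigma\bar F}{1-\gamma}\mathbf 1,$$
and the second then reads $\sigma^+=\sigma$.

The continuous function $\sigma\mapsto\sigma^+-\sigma$ is nonnegative at zero. By (14), it is negative for $\sigma>C_1/(1-\sqrt v)$. So a solution exists, and all solutions lie in a compact set that does not depend on the law of $D$. The same argument applies to the empirical law once every cell is occupied.

Along a good sequence, the empirical law of $D$ converges weakly, so every limit point of the empirical solutions solves (2). The derivation of (13) needs only that the initial parameters converge and are independent of the $G_i$. Applying it along convergent subsequences gives $\limsup_n\Delta_t^2\le C'\chi^t$, with $C'$ uniform over the compact set. This proves (a).

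**(b)** If the claim fails, we obtain, as in Section B.4, a good sequence of outputs with $\Delta\to0$. Let $M$ be the largest of $1$ and all the norms $\|\theta_i\|,\|w_i\|$. Divide the parameters and the rewards by $M$. Since $F$ is positively homogeneous, this divides $\Delta$ by $M$. Pass to a subsequence with $1/M\to s$ and apply Proposition B.4.

If $\sigma>0$, the proposition gives $\gamma^2\psi\|\nu\|^2\le1$ for some $\nu\in\Omega$, which is excluded.

If $\sigma=0$, then $0=\mathbb Ee^2\ge s^2\tau^2$, so $s=0$. Thus $\phi^\top\theta=\gamma\max_a\phi_a'^\top\theta$ almost surely. Every cell has positive probability, so $\|\theta\|_\infty\le\gamma\|\theta\|_\infty$ and $\theta=0$. All rescaled parameters therefore tend to zero. But $s=0$ means that $M>1$ eventually, so one of them has norm one. This is a contradiction. ∎

**Remark B.5.** For $A=1$, partition features and the mean rule, $\Delta=0$ is a square linear system whose determinant is a polynomial in the $G'_i$. At $G'_i=0$, its homogeneous version reduces to $\bar\theta=\gamma M_n\bar\theta$ for the average $\bar\theta$ of the $\theta_i$. By Lemma B.3, $M_n$ converges to the stochastic matrix $\Sigma^{-1}\mathbb E[\phi\phi_1'^\top]$. So with probability tending to one the polynomial is nonzero, and the system is then almost surely nonsingular. Evaluating the $m$ coordinate vectors reveals every $G'_i$, after which the system can be solved.

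### B.6 Proof of Theorem 4.4

Write $\nu=\mathbf 1/N+\nu'$, where $\sum_k\nu'_k=0$, so that $\|\nu\|^2=1/N+\|\nu'\|^2$. Let $\bar z$ be the mean of the entries of $z$. By the Cauchy–Schwarz inequality,
$$|b|=\Big|\mathbb E\sum_k\nu'_k(z_{(k)}-\bar z)\Big|\le\|\nu'\|\Big(\mathbb E\sum_k(z_k-\bar z)^2\Big)^{1/2}=\|\nu'\|\sqrt{N-1}.$$
For AEA, $\mathbb E\delta(z)=2/\sqrt\pi$ gives $\kappa^2=\pi b^2/4$. Using $\sum_k(2k-N-1)^2=N(N^2-1)/3$, we get
$$\|\nu'\|^2=\frac{4\kappa^2(N+1)}{3N(N-1)}=\frac\pi3\Big(1+\frac1N\Big)\frac{b^2}{N-1}.\qquad∎$$

### B.7 Proof of Theorem 4.5

In the recursion (4) we can write $\theta_t=\vartheta_t+o_t\mathbf 1$. Here $(\vartheta_t,\sigma_t)$ follows the centered recursion of Section B.5, with $o_0=0$ and $o_{t+1}=\gamma o_t+\gamma\sigma_t\bar F$. The offsets $o_t$ are bounded when $\sigma_t$ is bounded, and they converge when $\sigma_t$ converges.

**(a)** Both claims follow from (14). For the second, it suffices that $\sigma_0>C_1/(\sqrt v-1)$.

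**(b)** Here $\overline Y=r+\gamma\phi_1'^\top\vartheta+\gamma\sigma(F(Z)-\bar F)$. So $\vartheta_t$ follows a fixed contraction, and
$$\sigma_{t+1}^2=v\,\sigma_t^2+\psi\,\mathbb E\big(r+\gamma\phi_1'^\top\vartheta_t-\phi^\top\vartheta_{t+1}\big)^2 .$$
The last term converges to a limit that is at least $\psi\tau^2>0$. Thus $\sigma_t$ converges if $v<1$ and tends to infinity otherwise.

**(c)** Let $L$ be the $L^2$ norm of $\max_a|f_\nu(Z_a)-\mathbb Ef_\nu(Z_a)|$. Sorting is $1$-Lipschitz, so $f_\nu$ is $\|\nu\|$-Lipschitz. Theorem A.2 and a union bound give $L\le C\|\nu\|\sqrt{\log(2A)}$.

For two points, let
$$\mathrm d=\|\vartheta-\tilde\vartheta\|_\infty+2L|\sigma-\tilde\sigma|.$$
Replacing each $f_\nu(Z_a)$ by its centered version, both in $F$ and in $\bar F$, leaves $\overline Y$ unchanged. Hence, given $D$, the two values of $\overline Y$ differ by at most $\gamma\,\mathrm d$ in $L^2$. The two values of $\vartheta^+$ then differ by at most $\gamma\,\mathrm d$, and those of $\sigma^+$ by at most $\gamma\sqrt\psi\,\mathrm d$.

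The centered recursion thus has Lipschitz constant at most $\gamma(1+2L\sqrt\psi)$ in this metric. For small $c_0$ we have $2L\sqrt\psi\le1-\gamma$, so it is a contraction, and also $\chi<1$. ∎

### B.8 Proof of Theorem 4.6

The backup (1) can be written as
$$F(X)=\alpha\log\sum_ae^{f_{\nu(\kappa)}(X_a)/\alpha}-(\kappa-\overline\kappa)\sum_a\pi_a\,\delta(X_a).$$
Differentiating in row $a$ gives $\pi_a\big[\nabla f_{\nu(\overline\kappa)}(X_a)-d_a\nabla f_{\nu(\kappa)}(X_a)\big]$ almost everywhere. The two gradients are the same permutation of $\nu(\overline\kappa)$ and $\nu(\kappa)$, which proves the formula for $\chi$.

Now suppose that there are solutions with $\chi\le1$ along a sequence $\alpha\to0$. From (1),
$$|F(X(\theta,\sigma))|\le\|\theta\|_\infty+\sigma\max_a|f_{\nu(\overline\kappa)}(Z_a)|+\alpha\log A .$$
So (2) gives $\|\theta\|_\infty\le C(1+\sigma)$. Since $\sigma\ge\tau\sqrt\psi$, we have $\alpha/\sigma\to0$, and we may assume that $\theta/\sigma$ converges.

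Fix a tuple of candidate cells that has positive probability, and let $l_a$ be the limit of $\phi_a'^\top\theta/\sigma$ on it. As functions of $Z$, the variables $F(X(\theta,\sigma))/\sigma$ are locally uniformly bounded and converge almost everywhere to
$$F_0(Z)=\max_a\big(l_a+f_{\nu(\kappa)}(Z_a)\big)-(\kappa-\overline\kappa)\,\delta(Z_{a^*}),$$
where $a^*$ is the maximizer.

Their gradients are bounded in Gaussian $L^2$, because $\chi\le1$. Hence $F_0$ lies in $W^{1,2}_{\mathrm{loc}}$. After modification on a null set, it is therefore absolutely continuous on almost every line in any fixed direction.

Consider the lines obtained by adding a common real number to all entries of the first row. Along such a line every $\delta(Z_a)$ is constant, and $a^*$ switches once, from some $a\ne1$ to $1$. At the switch, $F_0$ has a jump of size $|\kappa-\overline\kappa|\,|\delta(Z_1)-\delta(Z_a)|$. This is nonzero on almost every line, which is a contradiction. ∎
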